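\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\n}{\mathrm{n}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Spt}{Spt}
\DeclareMathOperator{\diag}{diag}

\title{Sharp size of the exceptional sets in stratified\\ Monge-Kantorovich problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\subseteq\R^d$, $d\geq 3$, be a smooth compact domain carrying a probability measure with an interior layer and a boundary layer,
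\[
d\mu=\alpha\,d\LL^d|_X+\beta\,dS|_{\partial X}.
\]
For the quadratic cost, Ahmadpoor and Moameni showed that an optimal plan sends almost every interior point to one point and almost every boundary point into a normal line. We determine how far ``almost every'' can be improved when $X$ and the target domain are uniformly convex, and $\alpha$ and the target density lie between positive constants. If $\beta\in L^p(\partial X)$ with $1\leq p\leq d/2$, then the exceptional interior points form an $\HH^{d+1-2p}$-null set and the exceptional boundary points form an $\HH^{d-2p}$-null set. For $p=d/2$ both sets are empty. For every $1\leq p<d/2$ we construct an example that attains both dimensions, with $X$ a ball, $\alpha$ constant and the target uniform on a ball. We also construct a smooth non-convex $X$ with constant $\alpha$ and bounded $\beta$ whose optimal map to the uniform measure on a ball is discontinuous on an interior set of dimension $d-1$. Thus a bounded boundary layer can destroy Caffarelli's interior regularity.
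\end{abstract}

\section{Introduction}
Given Borel probability measures $\mu$ and $\nu$ on compact sets $X,Y\subseteq\R^d$, the quadratic Monge-Kantorovich problem is
\begin{equation}\tag{MKP}\label{MKP}
\inf\left\{\int_{X\times Y}|x-y|^2\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\},
\end{equation}
where $\Pi(\mu,\nu)$ consists of the measures on $X\times Y$ with marginals $\mu$ and $\nu$. If $\mu$ is absolutely continuous, Brenier's theorem \cite{BRENIER} gives a unique optimal plan, which sends almost every point to a single destination. Caffarelli \cite{CAF92} showed when ``almost every'' can be replaced by ``every''. If both densities lie between positive constants and $Y$ is convex, then every interior point of $X$ has one destination, which depends continuously on the point. No convexity of $X$ is needed.

When $\mu$ charges a hypersurface, mass can split. For measures on the boundaries of two domains, Gangbo and McCann \cite{GM} proved that the destinations of almost every point lie on a line parallel to the normal. For uniformly convex domains and densities bounded above and below, they also proved continuity of these destinations. Ahmadpoor and Moameni \cite{AM} combined the two situations by taking
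\begin{equation}\tag{FM}\label{FM}
d\mu=\alpha\,d\LL^d|_X+\beta\,dS|_{\partial X},
\end{equation}
where $dS$ is surface measure. By \cite[Theorem 6.1]{AM}, almost every interior point is sent to one point and almost every boundary point is sent into a line parallel to the normal. (The second assertion is worded there for each boundary point. Its proof uses differentiability of a potential, and so applies almost everywhere.)

We ask how large the two exceptional sets can be. For general targets they can have codimension one in their strata, as two Dirac masses show. We therefore take the target in Caffarelli's class and assume that $\alpha$ lies between positive constants. Any interior singularity is then caused by the boundary layer.

Our first result gives the answer on uniformly convex domains in dimension $d\geq3$. If $\beta\in L^p(\partial X)$ with $1\leq p\leq d/2$, Theorem \ref{TH-UPPER} shows that the interior and boundary exceptional sets have zero Hausdorff measure in the dimensions
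\[
d+1-2p\qquad\text{and}\qquad d-2p,
\]
respectively. At $p=d/2$ both sets are empty. Theorem \ref{TH-BALL} shows that for each $1\leq p<d/2$ both dimensions are attained between two balls, with constant $\alpha$ and uniform $\nu$. In particular, $d/2$ is the exact integrability exponent at which the description in \cite{AM} is guaranteed at every point.

Our second result concerns the shape of $X$. In Theorem \ref{TH-NONCONVEX} we exhibit a smooth non-convex domain, a constant $\alpha$ and a bounded $\beta$ for which the optimal map to the uniform measure on a ball is discontinuous on an interior set of dimension $d-1$. So the geometry of the source, which plays no role in Caffarelli's theorem, matters once the boundary carries mass.

The singularities involved are of the type discovered by Pogorelov \cite{POG}. The closest earlier result is Mooney's theorem \cite{MOONEY} that a convex solution of $\det D^2u\geq1$ is strictly convex outside an $\HH^{d-1}$-null set. It contains the case $p=1$ of our interior bound. We use his volume estimate for sections. Our tilting of a section along the normal of $\partial X$ plays the part of his addition of $|x|^2/2$, and he too exploits the second shortest axis of a section. The additional step needed for $p>1$ is to count long sections by the mass they force onto $\partial X$, although many of them may end in the same place. Our boundary estimate is in the spirit of Loeper \cite{LOEPER} and Liu \cite{LIU}. The exponent $(n+1)/2$ in \cite{LIU}, for costs in dimension $n$ satisfying the strong Ma-Trudinger-Wang condition, equals $d/2$ when $n=d-1$.

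Our barriers adapt the Cantor set examples of \cite{MOONEY} and their logarithmic refinement in \cite{MOONEY2}. McCann and Rakshit \cite{MR} added a corner to Mooney's barrier and obtained discontinuity sets of dimension arbitrarily close to $d-1$ for a \emph{non-convex} target. They also study the extra source mass created by filling in the target. We borrow both ideas. Point masses are also known to create singular segments away from themselves \cite{MOONEY3}. In our examples the target is a ball, and the extra mass is a surface density of prescribed integrability.

Section \ref{SEC-PRE} fixes the setting and recalls the results we use. Section \ref{SEC-CONVEX} proves the dimension bounds and their optimality, and Section \ref{SEC-NONCONVEX} gives the non-convex example. Section \ref{SEC-APP} contains two applications, one of them to the Dirichlet problem. The technical lemmas are proved in Section \ref{SEC-APPENDIX}.

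\section{Preliminaries}\label{SEC-PRE}
Throughout, $d\geq3$ and $X$ is the closure of a bounded connected open subset of $\R^d$ with smooth boundary. Its outer unit normal is $\n$ and its second fundamental form is $\II=D\n$. The set $Y$ is compact and convex with non-empty interior. We write $|W|$ for the Lebesgue measure of $W$, $\dim$ for Hausdorff dimension, and $B_r(x)$ for a closed ball. The probability measure $\mu$ has the form \eqref{FM} with a Borel function $\beta\geq0$, and
\begin{equation}\label{DENS}
d\nu=g\,d\LL^d|_Y,\qquad \Lambda^{-1}\leq\alpha,\,g\leq\Lambda .
\end{equation}
A convex body is \emph{uniformly convex} if, for some $R_0>0$, we have $\ip{e}{x-x'}\geq|x-x'|^2/(2R_0)$ whenever $x'$ is in the body and $e$ is an outer unit normal at a boundary point $x$.

Brenier's theorem \cite{BRENIER}, applied from $\nu$ to $\mu$, gives the following.

\begin{lemma}
Problem \eqref{MKP} has a unique solution $\lambda$. There are convex functions $u,v$ on $\R^d$, unique up to an additive constant, such that
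\[
u(x)=\max_{y\in Y}\{\ip{x}{y}-v(y)\},\qquad v(y)=\max_{x\in X}\{\ip{x}{y}-u(x)\},\qquad \lambda=(\nabla v\times\mathrm{id})\#\nu .
\]
\end{lemma}

The function $\delta_y(x)=u(x)+v(y)-\ip{x}{y}$ is convex in $x$, and its minimum over $X$ is zero. For $x\in X$ and $y\in Y$ put
\[
F(x)=\{y'\in Y:\delta_{y'}(x)=0\},\qquad G(y)=\{x'\in X:\delta_y(x')=0\}.
\]
Then $F(x)=\partial u(x)$, and $\Spt(\lambda)$ lies in the graph of $F$. Since $G(y)=\{\nabla v(y)\}$ for almost every $y$,
\begin{equation}\label{BALANCE}
\mu(W)=\nu(F(W))\quad\text{for every Borel set }W\subseteq X.
\end{equation}
If $X$ is convex, then $G(y)$ is convex. In that case, for $x\in\partial X$, $y\in F(x)$ and $\tau\geq0$,
\begin{equation}\label{TILT}
\delta_{y+\tau\n(x)}(x')=\delta_y(x')+\tau\ip{\n(x)}{x-x'},
\end{equation}
because the two sides differ by a constant and both have minimum zero over $X$. Hence $y+\tau\n(x)$ belongs to $F(x)$ as long as it belongs to $Y$.

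\begin{definition}
The exceptional sets of the problem are
\begin{align*}
D&=\{x\in\Int X:\ F(x)\text{ has more than one point}\},\\
\Sigma&=\{x\in\Int X:\ G(y)\neq\{x\}\text{ for some }y\in F(x)\},\\
\Gamma&=\{x\in\partial X:\ F(x)\text{ is not contained in a line parallel to }\n(x)\}.
\end{align*}
\end{definition}

\begin{remark}\label{REM-SPT}
The support of $\lambda$ projects onto $X$ and onto $Y$. It therefore contains $(x,y)$ whenever $F(x)=\{y\}$ or $G(y)=\{x\}$. As $\partial u(x)$ is the convex hull of the limits of nearby gradients, $\Spt(\lambda)$ has at least two points over each $x\in D$. Thus no representative of the optimal map $\nabla u$ is continuous at a point of $D$.
\end{remark}

The Monge-Amp\`ere measure of a convex function $U$ is $MU(W)=|\partial U(W)|$. By \eqref{BALANCE}, $\Lambda^{-2}\LL^d\leq Mu\leq\Lambda^2\LL^d$ in $\Int X$. We use three classical facts, found in \cite{FIGALLI}. In a ball, the equation $MU=\kappa\LL^d$, with $\kappa>0$ constant, has a continuous convex solution for any continuous boundary data. If $MU_1\geq MU_2$ in a ball and $U_1\leq U_2$ on its boundary, then $U_1\leq U_2$. Finally, $MU$ is weakly continuous under locally uniform convergence of $U$. We also need Caffarelli's local theory \cite{CAF90,CAF91}.

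\begin{theorem}\label{TH-CAF}
Let $U$ be convex on $\R^d$, with $MU$ between two positive multiples of $\LL^d$ in an open set $\Omega$. Let $\ell$ be a supporting affine function of $U$ at $x\in\Omega$.
\begin{enumerate}
\item If $\{U=\ell\}\neq\{x\}$, then $\{U=\ell\}$ has no extreme point in $\Omega$.
\item If $\{U=\ell\}=\{x\}$, then near $x$ the function $U$ is strictly convex and has a H\"older continuous gradient.
\end{enumerate}
\end{theorem}

In particular $D\subseteq\Sigma$, and for convex $X$ the set $\Sigma$ is relatively closed in $\Int X$.

For convex $X$, $y\in Y$ and $t>0$, we define a section and its polar body by
\[
S_t(y)=\{x\in X:\delta_y(x)\leq t\},\qquad K_t(y)=\{\eta\in\R^d:\ip{\eta}{x-x'}\leq t\ \text{ for all }x,x'\in S_t(y)\}.
\]
By John's lemma, a translate of $S_t(y)$ lies between $E$ and $dE$ for some ellipsoid $E$ centred at the origin. We call the semi-axes of $E$ the \emph{axes} of the section.

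\section{Exceptional sets on uniformly convex domains}\label{SEC-CONVEX}
In this section we bound $\Sigma$ and $\Gamma$ in terms of the integrability of $\beta$. Each exceptional point forces a very small piece of $\partial X$ to be sent onto a comparatively large part of $Y$. The integral of $\beta^p$ limits how often this can happen.

\begin{theorem}\label{TH-UPPER}
Let $X$ and $Y$ be uniformly convex, let $\mu$ and $\nu$ satisfy \eqref{FM} and \eqref{DENS}, and let $\beta\in L^p(\partial X)$ with $1\leq p\leq d/2$. Then
\[
\HH^{d+1-2p}(\Sigma)=0\qquad\text{and}\qquad\HH^{d-2p}(\Gamma)=0 .
\]
If $p=d/2$, then $D$, $\Sigma$ and $\Gamma$ are empty.
\end{theorem}

\begin{proof}
We shall exhaust the exceptional sets by subsets depending on a parameter $\rho\in\{1,\frac12,\frac13,\dots\}$. The positive constants $c,C$ may depend on $\rho$ and the data, but not on $t$ or the points considered. Let $t>0$ be small, put $r=\sqrt t$, and write $S(y)=S_t(y)$ and $K(y)=K_t(y)$. By Lemma \ref{LEM-SEC}(1), we can fix $\varepsilon\in(0,\frac12]$, independent of $t$, such that
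\[
T(y):=y+\varepsilon K(y)\subseteq B_\rho(y)\quad\text{for all }y\in Y.
\]
Put $Z_t=\{x\in\partial X:\beta(x)\geq t^{-1/2}\}$, and define a measure on $Y$ by
\begin{equation}\label{MT}
m_t(W)=\int_{W\cap(\nabla v)^{-1}(Z_t)}\beta(\nabla v(y))^{p-1}\,d\nu(y).
\end{equation}
Its total mass is $\omega(t)=\int_{Z_t}\beta^p\,dS$, which tends to zero with $t$.

\medskip\noindent\textbf{Step 1: the boundary set.}
Let $x\in\Gamma$. The convex set $F(x)$ contains a segment not parallel to $\n(x)$, and the midpoint of this segment lies in $\Int Y$. By \eqref{TILT}, for some $\rho$ there are a point $y$ and a unit vector $e\perp\n(x)$ with
\[
B_\rho(y)\subseteq Y,\qquad y\pm\rho e\in F(x),\qquad y\pm\rho\,\n(x)\in F(x).
\]
Let $\Gamma_\rho$ be the set of boundary points with this property. If $y$ and $y+\eta$ belong to $F(x)$, then $0\leq\delta_{y+\eta}(x')=\delta_y(x')-\ip{\eta}{x'-x}$ on $X$. So every $x'\in S(y)$ satisfies
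\[
|\ip{e}{x'-x}|\leq t/\rho,\qquad|\ip{\n(x)}{x'-x}|\leq t/\rho,\qquad|x'-x|\leq C_0r,
\]
the last bound by uniform convexity of $X$. Hence $S(y)$ lies in a box with two sides of length $Ct$ and $d-2$ sides of length $Cr$. Perimeter is monotone under inclusion of convex bodies, so
\[
\HH^{d-1}(S(y)\cap\partial X)\leq Ct^{d/2},\qquad|S(y)|\leq Ct^{d/2+1}.
\]
Lemma \ref{LEM-MASS}, with $A=Ct^{d/2}$, gives $m_t(T(y))\geq ct^{d/2-1}t^{1-p}=cr^{d-2p}$.

Take a maximal family of $N$ points of $\Gamma_\rho$ with mutual distances greater than $2C_0r$. Their sections are disjoint. By Lemma \ref{LEM-SEC}(2), so are the corresponding sets $T(y)$. Thus $Nr^{d-2p}\leq C\omega(t)$, while $N$ balls of radius $2C_0r$ cover $\Gamma_\rho$. Letting $t\to0$ gives $\HH^{d-2p}(\Gamma_\rho)=0$. For $p=d/2$ it gives $N=0$.

\medskip\noindent\textbf{Step 2: slopes at points of $\Sigma$.}
We first show that $F(\Int X)\subseteq\Int Y$. Suppose $x\in\Int X$ and $y\in F(x)\cap\partial Y$. Let $e$ be an outer unit normal to $Y$ at $y$, and fix $\tau>0$ with $x+\tau e\in\Int X$. All subgradients of $u$ lie in $Y$, so uniform convexity of $Y$ gives
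\[
\delta_y(x+\tau e+\xi)\leq\max_{y'\in Y}\ip{y'-y}{\tau e+\xi}\leq\frac{R_0|\xi|^2}{2\tau},\qquad\xi\in\R^d.
\]
Then $S(y)$ contains $x$ and $B_{c'r}(x+\tau e)$, for some $c'>0$ independent of $t$. Its volume is therefore at least a fixed multiple of $r^{d-1}$. This contradicts Lemma \ref{LEM-SEC}(1) for small $t$.

Let $Y_\rho$ be the set of $y$ such that $B_{2\rho}(y)\subseteq Y$ and $G(y)$ contains both a point $x_y\in\partial X$ and a point $\xi_y$ with $B_\rho(\xi_y)\subseteq X$. Fix these two points for each $y\in Y_\rho$. By Theorem \ref{TH-CAF}(1), the set $\Sigma$ is covered by the sets
\[
\Sigma_\rho=\bigcup_{y\in Y_\rho}G(y).
\]

For $y\in Y_\rho$, let $a_1\leq\dots\leq a_d$ be the axes of $S(y)$, and put
\[
V_y=\prod_{i=1}^da_i,\qquad P_y=\prod_{i=1}^d\min\{1,a_i/r\}.
\]
Lemma \ref{LEM-SEC}(1) and the bound $|x_y-\xi_y|\geq\rho$ give
\begin{equation}\label{AXES}
a_1\geq ct,\qquad a_d\geq c,\qquad V_y\leq Cr^d,\qquad P_y\leq\frac{V_y}{a_dr^{d-1}}\leq Cr.
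\end{equation}

\medskip\noindent\textbf{Step 3: the mass at the end of a section.}
For $y\in Y_\rho$ put $\n_y=\n(x_y)$ and $\hat y=y+\rho\,\n_y$. Then $T(\hat y)\subseteq Y$. By \eqref{TILT} and uniform convexity of $X$,
\begin{equation}\label{CAP}
S(\hat y)\subseteq S(y)\cap B_{Cr}(x_y)\cap\{x:0\leq\ip{\n_y}{x_y-x}\leq t/\rho\}.
\end{equation}
Let $\Delta\subseteq S(y)$ be the convex hull of $\xi_y$ and $S(\hat y)$. It lies within distance $Cr$ of the segment $[\xi_y,x_y]$, so it is covered by $C/r$ balls of radius $r$. Each such ball meets $S(y)$ in volume at most $Cr^dP_y$. Therefore $|\Delta|\leq Cr^{d-1}P_y$.

Since $\ip{\n(x)}{x-\xi_y}\geq\rho$ on $\partial X$, the formula for the volume of a cone gives
\[
\HH^{d-1}(S(\hat y)\cap\partial X)\leq d|\Delta|/\rho.
\]
Each hyperplane orthogonal to $\n_y$ that meets $S(\hat y)$ is at distance at least $\rho/2$ from $\xi_y$. It therefore meets $S(\hat y)$ in area at most $2d|\Delta|/\rho$, and \eqref{CAP} gives $|S(\hat y)|\leq Ct|\Delta|$. By \eqref{AXES}, Lemma \ref{LEM-MASS} applies at $\hat y$ with $A=Cr^{d-1}P_y$. It yields
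\begin{equation}\label{ENDMASS}
m_t(T(\hat y))\geq c\,|K(\hat y)|\,P_y^{2-2p}.
\end{equation}

\medskip\noindent\textbf{Step 4: covering one section.}
We claim that $S^*(y)=x_y+5(S(y)-S(y))$ can be covered by $N_y$ balls of a common radius $r_y\leq r$, with
\begin{equation}\label{CONTENT}
N_y\,r_y^{\,d+1-2p}\leq Ct^{-1}|K(y)|\,P_y^{2-2p}.
\end{equation}
Since $|K(y)|\geq ct^d/V_y$, it suffices to bound
\[
\Theta=N_y\,r_y^{\,d+1-2p}\,V_y\,P_y^{2p-2}\,t^{1-d}.
\]
For any choice of $r_y$ we can take $N_y\leq C\prod_i\max\{1,a_i/r_y\}$.
\begin{itemize}
\item[] \emph{Case 1: $p\geq3/2$ or $a_2\geq r$.} Take $r_y=r$. Then $N_y\leq CV_y/(r^dP_y)$, and \eqref{AXES} gives $\Theta\leq C(P_y/r)^{2p-3}$. For $p\geq3/2$ this is bounded, since $P_y\leq Cr$. If $a_2\geq r$, then also $P_y=\min\{1,a_1/r\}\geq cr$, so it is bounded for every $p$.
\item[] \emph{Case 2: $p<3/2$ and $a_2<r$.} Take $r_y=a_2$. Then $N_y\leq CV_y/(a_1a_2^{d-1})$ and $P_y\leq a_1a_2/t$. By \eqref{AXES},
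\[
\Theta\leq CV_y^2\,t^{1-d}\,a_1^{-1}(a_1/t)^{2p-2}\leq C(t/a_1)^{3-2p}\leq C.
\]
\end{itemize}

\medskip\noindent\textbf{Step 5: counting sections.}
Choose a maximal set $I\subseteq Y_\rho$ such that the sets $T(y)$, $y\in I$, are disjoint. It is finite, since these subsets of $Y$ have volume at least $ct^{d/2}$. By Lemma \ref{LEM-SEC}(3), the sets $S^*(y)$, $y\in I$, cover $\Sigma_\rho$. In view of \eqref{CONTENT}, it remains to prove
\begin{equation}\label{SUM}
t^{-1}\sum_{y\in I}|K(y)|\,P_y^{2-2p}\leq C\omega(t).
\end{equation}

Go through $I$ in order of non-decreasing $P_y$, and keep $y$ if $T(\hat y)$ is disjoint from $T(\hat z)$ for every $z$ already kept. Let $J$ be the set of kept points. We can partition $I$ into classes $I_z$, $z\in J$, such that $T(\hat y)\cap T(\hat z)\neq\emptyset$ and $P_y\geq P_z$ for $y\in I_z$. Fix $z\in J$ and put $W=\bigcup_{y\in I_z}T(y)$. We estimate $|W|$ through its projection onto $\n_z^\perp$ and its chords parallel to $\n_z$.

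For $y\in I_z$, Lemma \ref{LEM-SEC}(3) and \eqref{CAP} give
\[
|x_y-x_z|\leq Cr,\qquad \hat y\in\hat z+3K(\hat z),\qquad K(y)\subseteq K(\hat y)\subseteq4K(\hat z).
\]
In particular $|\n_y-\n_z|\leq Cr$, as $\partial X$ is smooth. By \eqref{CAP}, the body $K(\hat z)$ contains $B_{cr}(0)$ and the points $\pm\rho\,\n_z$. Since $y-z=\hat y-\hat z-\rho(\n_y-\n_z)$, we get $W\subseteq z+CK(\hat z)$. The volume of a convex body is at least $1/d$ times the length of any chord times the area of the projection along that chord. So the projection of $W$ onto $\n_z^\perp$ has area at most $C|K(\hat z)|$.

Next let $\eta\in T(y)$ and $\eta'=\eta+\tau\n_z\in T(y')$, where $y,y'\in I_z$ and $\tau\geq0$. Lemma \ref{LEM-SEC}(2) gives $\delta_\eta(x_y)\leq3t/2$ and $\delta_{\eta'}(\xi_{y'})\leq3t/2$. Therefore
\[
\tau\ip{\n_z}{x_y-\xi_{y'}}=\delta_\eta(x_y)+\delta_{\eta'}(\xi_{y'})-\delta_\eta(\xi_{y'})-\delta_{\eta'}(x_y)\leq3t.
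\]
On the other hand, $\ip{\n_z}{x_y-\xi_{y'}}\geq\ip{\n_z}{x_z-\xi_{y'}}-Cr\geq\rho/2$. Hence $\tau\leq6t/\rho$. By Fubini's theorem,
\[
\varepsilon^d\sum_{y\in I_z}|K(y)|=|W|\leq Ct\,|K(\hat z)|.
\]
Using $p\geq1$, \eqref{ENDMASS} and the disjointness of the sets $T(\hat z)$, we obtain
\[
t^{-1}\sum_{y\in I}|K(y)|P_y^{2-2p}\leq C\sum_{z\in J}|K(\hat z)|P_z^{2-2p}\leq C\sum_{z\in J}m_t(T(\hat z))\leq C\omega(t).
\]
This is \eqref{SUM}. Letting $t\to0$ gives $\HH^{d+1-2p}(\Sigma_\rho)=0$.

Finally, if $\Sigma$ is not empty then it contains a segment, because the sets $G(y)$ are convex. For $p=d/2$ this contradicts $\HH^1(\Sigma)=0$.
\end{proof}

\subsection{Optimality of Theorem \ref{TH-UPPER}}\label{SUB-OPT}
We now show that neither dimension can be lowered, even for the simplest domains and interior densities. The interior dimension is already attained by the smaller set $D$.

\begin{theorem}\label{TH-BALL}
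Let $1\leq p<d/2$ and $X=B_1(0)$. There are a ball $Y$ and a probability measure $\mu$ of the form \eqref{FM}, with $\alpha$ a positive constant and $\beta\in L^p(\partial X)$ bounded away from zero, such that for the uniform measure $\nu$ on $Y$,
\[
\dim D=d+1-2p\qquad\text{and}\qquad\dim\Gamma=d-2p.
\]
Moreover, for all $x$ in a subset of $\Gamma$ of dimension $d-2p$, the set $\{y:(x,y)\in\Spt(\lambda)\}$ contains a two-dimensional rectangle.
\end{theorem}

The construction uses a barrier that will also serve in Section \ref{SEC-NONCONVEX}. Write
\[
m=d-2,\qquad x=(x_1,z,x_d)\in\R\times\R^m\times\R,\qquad s=|x_1|,\qquad L(s)=2+\max\{0,\log(1/s)\}.
\]
For $\sigma\in(0,1]$, Lemma \ref{LEM-CANTOR} provides a compact null set $\CC\subseteq(0,\frac1{8d})$ of dimension $\sigma$ whose distance function $\varrho$ satisfies
\begin{equation}\label{CANTOR}
\int_{-2}^2\varrho(\zeta)^{\sigma-1}L(\varrho(\zeta))^N\,d\zeta<\infty\quad\text{for every }N\geq0.
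\end{equation}
Let $f\in W^{2,1}_{\rm loc}(\R)$ satisfy $f''=L(\varrho)^4$. Then $f''\geq16$, and $f''\in L^q_{\rm loc}$ for every finite $q$. Define $h=0$ on $\CC$, $h=\varrho^2$ on the two unbounded components of $\R\setminus\CC$, and
\[
h(\zeta)=\left(\frac{(\zeta-\zeta_0)(\zeta_1-\zeta)}{\zeta_1-\zeta_0}\right)^2\quad\text{on each bounded component }(\zeta_0,\zeta_1).
\]
For $1\leq k\leq m$, set $H(z)=h(z_1)+\dots+h(z_k)$ and
\begin{equation}\label{BARRIER}
w(x)=f(z_1)+10|z|^2+s+\frac{17s}{L(s)}+\left(\frac{s}{L(s)^2}+H(z)\right)x_d^2,\qquad|x_1|,|x_d|\leq1,
\end{equation}
where the quotients are zero at $s=0$. By Lemma \ref{LEM-BARRIER}, the function $w-|x_1|$ is convex and $C^1$, and $Mw\geq\kappa\LL^d$ for a constant $\kappa>0$. On the set
\[
Z=\{x:\ x_1=0,\ z_1,\dots,z_k\in\CC\},
\]
the function $w$ does not depend on $x_d$.

\begin{proof}[Proof of Theorem \ref{TH-BALL}]
Take $k=m$ and $\sigma=(d-2p)/m\in(0,1]$. Put
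\[
Q=\sqrt{x_1^2+H(z)^2},\qquad\Phi=f(z_1)+10|z|^2+11Q.
\]
Since $L\geq2$, we have $w\leq\Phi$ on $X$, with equality on $Z\cap X=\{Q=0\}\cap X$.

\medskip\noindent\textbf{The potential.}
Let $U$ solve $MU=\kappa\LL^d$ in $\Int X$, with $U=\Phi$ on $\partial X$. By comparison, $U\geq w$. The set $Z\cap X$ is a union of chords parallel to $e_d$, and $\Phi$ is constant on each of them. Convexity gives $U\leq\Phi$ on these chords. Hence
\begin{equation}\label{TOUCH}
U\geq w\ \text{ on }X,\qquad U=w\ \text{ on }Z\cap X.
\end{equation}

We check that $U$ is Lipschitz. Since $Q=\max_\theta(x_1\cos\theta+H\sin\theta)$ and $|h''|\leq2$ by Lemma \ref{LEM-BARRIER}, the function $Q+|z|^2$ is convex. So for a large constant $C$, the Lipschitz function $\Phi_1=\Phi+C(|x|^2-1)$ is convex with $M\Phi_1\geq\kappa\LL^d$. Thus $\Phi_1\leq U$, with equality on $\partial X$. If $0\neq y\in\partial U(x)$ at an interior point $x$, and the ray from $x$ in direction $y$ meets $\partial X$ at $x'$, then
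\[
|y||x'-x|\leq U(x')-U(x)\leq\Phi_1(x')-\Phi_1(x).
\]
So $|y|$ is at most the Lipschitz constant of $\Phi_1$ on $X$.

Lemma \ref{LEM-FILL}(1) now gives a ball $Y$, which we take large, and a probability measure $\mu$ on $X$. The density of $\mu$ in $\Int X$ is $\alpha=\kappa/|Y|$, and $U$ is the potential for the transport to the uniform measure on $Y$.

\medskip\noindent\textbf{Absolute continuity on the sphere.}
The function $\Phi$ is $C^2$ near each point of $\partial X$ outside the closed $S$-null set
\[
N=\{x\in\partial X:\ z_i\in\CC\text{ for some }i\}.
\]
We show that $|F(N)|=0$. The function $f'$ maps null sets to null sets and has a Lipschitz inverse. Near each point of $N$ the sphere has a chart with $z_1$ as one coordinate. Replace this coordinate by $f'(z_1)$. In the new parameters, both $x$ and $f'(z_1)$ are Lipschitz, and $N$ is still null.

If $x\in N\setminus Z$, then $F(x)\subseteq\nabla\Phi(x)+\R x$ by the Lagrange multiplier rule. Off $Z$, the field $\nabla\Phi-f'(z_1)e_2$ is locally Lipschitz. So $F(N\setminus Z)$ is covered by countably many Lipschitz images of null subsets of $\R^{d-1}\times\R$.

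If $x\in N\cap Z$, apply the multiplier rule on $\partial X\cap\{x_1=0\}$, where $Q=H$. Since $\nabla H(z)=0$, it gives
\[
F(x)\subseteq y_0(z)+\R e_1+\R x,\qquad y_0(z):=f'(z_1)e_2+(0,20z,0).
\]
Thus $F(N\cap Z)$ is covered by two locally Lipschitz images of the null set $f'(\CC)\times\CC^{m-1}\times\R^2\subseteq\R^d$. Hence $|F(N)|=0$. By Lemma \ref{LEM-FILL}(2), $\mu$ has the form \eqref{FM}, with $\beta$ given by \eqref{BETA}.

\medskip\noindent\textbf{Integrability of $\beta$.}
Lemma \ref{LEM-BARRIER} gives $|\nabla H|^2\leq4H\leq4Q$. At points of $\partial X\setminus N$, and for $\eta=(\eta_1,\eta_z,\eta_d)$, it follows that
\[
-2|\eta_z|^2\leq D^2Q[\eta,\eta]\leq\frac{\eta_1^2+\ip{\nabla H}{\eta_z}^2}{Q}+2|\eta_z|^2\leq\frac{\eta_1^2}{Q}+6|\eta_z|^2 .
\]
So for bounded $\tau$, the matrix $D^2\Phi+\tau\,\mathrm{Id}$ lies between $-\mathcal M$ and $\mathcal M$, where
\[
\mathcal M=C\diag(1+1/Q,\ f''(z_1),\ 1,\dots,1)\geq\mathrm{Id}.
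\]
The determinant of its restriction to any hyperplane is therefore at most $\det\mathcal M$ in absolute value. Since $\II$ is the identity on the unit sphere, \eqref{BETA} gives
\[
\beta\leq Cf''(z_1)(1+1/Q).
\]

The coordinate $z_1$ has a bounded density under $dS$, because $d\geq3$. Hence $f''(z_1)\in L^p(\partial X)$. Where $|x_d|\leq1/2$ on the sphere, $Q$ is bounded below. Where $|x_d|\geq1/2$, we use $(x_1,z)$ as coordinates, with $dS\leq2\,dx_1dz$. There
\[
\int_{-1}^1Q^{-p}\,dx_1\leq CH^{1-p}L(H).
\]
From $h\geq\varrho^2/4$ we get $H\geq c\prod_i\varrho(z_i)^{2/m}$ and $L(H)\leq CL(\varrho(z_1))$. As $2(1-p)/m=\sigma-1$,
\[
\int_{\partial X}\beta^p\,dS\leq C+C\int_{[-1,1]^m}L(\varrho(z_1))^{4p+1}\prod_{i=1}^m\varrho(z_i)^{\sigma-1}\,dz,
\]
which is finite by \eqref{CANTOR}.

For the lower bound, let $x\in\partial X\setminus N$. Choose $y=\nabla\Phi(x)+\tau_0x\in F(x)$ with $|y|\leq\operatorname{Lip}(U)$. Since $x$ minimizes $\Phi-\ip{\cdot}{y}$ on the sphere, $D^2\Phi+\tau_0\mathrm{Id}\geq0$ on the tangent space. By \eqref{TILT}, $y+\tau x\in F(x)$ for $0\leq\tau\leq1$. So \eqref{BETA} gives $\beta(x)\geq|Y|^{-1}\int_0^1\tau^{d-1}d\tau$.

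\medskip\noindent\textbf{The exceptional sets.}
By \eqref{TOUCH}, at every $x\in Z\cap X$ the set $F(x)$ contains the segment $y_0(z)+[-1,1]e_1$, which consists of subgradients of $w$. Thus $Z\cap\Int X\subseteq D$.

If $x\in Z\cap\partial X$, then $e_1$ is tangent at $x$, so $x\in\Gamma$. By \eqref{TILT} and strict convexity of the ball, $G(y)=\{x\}$ for every $y$ in the rectangle $y_0(z)+[-1,1]e_1+(0,1]x$. By Remark \ref{REM-SPT}, all these pairs $(x,y)$ lie in $\Spt(\lambda)$.

The dimension of a product is at least the sum of the dimensions \cite[Chapter 8]{MATTILA}. Therefore $\dim(Z\cap\partial X)\geq m\sigma=d-2p$ and $\dim(Z\cap\Int X)\geq d+1-2p$. Theorem \ref{TH-UPPER} gives the matching upper bounds.
\end{proof}

\section{Bounded boundary densities on a non-convex domain}\label{SEC-NONCONVEX}
By Theorem \ref{TH-UPPER}, a bounded boundary layer creates no exceptional points on uniformly convex domains. By \cite{CAF92}, a non-convex source creates no interior discontinuity when $\beta=0$. In this section we show that the two features together can create a discontinuity set of the largest possible dimension. The idea is to let the singular chords leave $X$ tangentially, at points where $\II$ vanishes. Write $\bar x=(z,x_d)\in\R^{d-1}$.

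\begin{theorem}\label{TH-NONCONVEX}
Consider the smooth compact domain
\[
X=\left\{(x_1,\bar x)\in\R^d:\ (16|\bar x|^2-1)^3\leq4x_1-16x_1^2\right\}.
\]
There are a ball $Y$ and a probability measure $\mu$ of the form \eqref{FM}, with $\alpha$ a positive constant and $\beta\in L^\infty(\partial X)$, such that for the uniform measure $\nu$ on $Y$ we have $\dim D=d-1$.
\end{theorem}

\begin{proof}
The polynomial $(16|\bar x|^2-1)^3-4x_1+16x_1^2$ has critical values $-1/4$ and $-5/4$ only, so $\partial X$ is smooth. The set $X$ is a connected solid of revolution contained in $B_{3/4}(0)$. It meets $\{x_1=0\}$ in the disc $|\bar x|\leq1/4$, and $\partial X$ meets this hyperplane in the rim
\[
N=\{x_1=0,\ |\bar x|=1/4\}.
\]
Near $N$ the boundary is a graph $x_1=\gamma(\bar x)$, where $\gamma$ vanishes to exactly third order on the rim. With $s=|x_1|$, this gives
\begin{equation}\label{RIM}
|\nabla\gamma|\leq Cs^{2/3},\qquad|\II|\leq Cs^{1/3}\qquad\text{on }\partial X\text{ near }N.
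\end{equation}

\medskip\noindent\textbf{The potential.}
Take the barrier \eqref{BARRIER} with $k=1$ and $\sigma=1$. Let $\chi$ be a smooth probability density supported in $[-1,1]$, and define
\[
\Phi(x)=\int w(x+\theta x_1e_2)\chi(\theta)\,d\theta,\qquad x\in B_1(0).
\]
Then $\Phi$ is Lipschitz, $\Phi-|x_1|$ is convex, and $\Phi=w$ on $\{x_1=0\}$. Off this hyperplane $\Phi$ is smooth in the open ball, since the integral mollifies $f$ and $h$ at scale $s$. The shears $x\mapsto x+\theta x_1e_2$ have determinant one, and $\det^{1/d}$ is concave on non-negative matrices. So $\det D^2\Phi\geq\kappa$ for $x_1\neq0$, and hence $M\Phi\geq\kappa\LL^d$.

Lemma \ref{LEM-SWEEP} gives a convex Lipschitz function $U\geq\Phi$ with $U=\Phi$ outside $\Int X$ and $MU=\kappa\LL^d$ in $\Int X$. Apply Lemma \ref{LEM-FILL}(1) to obtain $Y$ and $\mu$, with $\alpha=\kappa/|Y|$.

The set $Z\cap X$ is a union of chords parallel to $e_d$ with endpoints on $N$, and $\Phi$ is constant on each of them. By convexity, $U=\Phi$ on these chords. Since $U\geq\Phi$ and $\Phi$ has a corner along $\{x_1=0\}$,
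\[
D\supseteq\{x:\ x_1=0,\ z_1\in\CC,\ |\bar x|<1/4\}.
\]
This set has dimension $d-1$. The non-differentiability set of a convex function has dimension at most $d-1$, so $\dim D=d-1$.

\medskip\noindent\textbf{The rim carries no mass.}
Put $\psi=w(0,\cdot)$. Since $\Phi$ is Lipschitz and $\gamma$ vanishes to third order, $\Phi|_{\partial X}$ is differentiable at each point of $N$, with gradient $\nabla\psi$. Hence
\[
F(N)\subseteq\R\times\nabla\psi(\{|\bar x|=1/4\}).
\]
As $f''\in L^q_{\rm loc}$ for every finite $q$, the map $\nabla\psi$ is H\"older continuous with every exponent less than one. So the image of the sphere $\{|\bar x|=1/4\}$ has dimension at most $d-2$, and $|F(N)|=0$. Thus Lemma \ref{LEM-FILL}(2) applies.

\medskip\noindent\textbf{Boundedness of $\beta$.}
It suffices to bound the determinant in \eqref{BETA} near $N$. Put $\varrho=\varrho(z_1)$ and
\[
b(x)=\int f''(z_1+\theta x_1)\chi(\theta)\,d\theta\geq16.
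\]
H\"older's inequality with $f''\in L^3_{\rm loc}$ gives $b\leq Cs^{-1/3}$. If $\varrho\geq2s$, then also $b\leq L(\varrho/2)^4$. Considering $\varrho<2s$ and $\varrho\geq2s$ separately, we obtain
\begin{equation}\label{BBOUND}
b\,(s^{1/3}+\varrho^2)\leq C.
\end{equation}
Average the upper bound in Lemma \ref{LEM-BARRIER}, using $h(z_1+\theta x_1)\leq(\varrho+s)^2$ and $b\leq C/s$. This gives
\[
0\leq D^2\Phi\leq C\diag(1/s,\ b,\ 1,\dots,1,\ s+\varrho^2).
\]
By \eqref{RIM}, a tangent vector $(\eta_1,\bar\eta)$ satisfies $\eta_1^2/s\leq Cs^{1/3}|\bar\eta|^2$. So for bounded $\tau$, the form $D^2\Phi+\tau\II$ on the tangent space, written in the coordinates $\bar\eta$, lies between
\[
\pm\,C\diag(b,\ 1,\dots,1,\ s^{1/3}+\varrho^2).
\]
Its determinant is bounded by \eqref{BBOUND}. Therefore $\beta\in L^\infty(\partial X)$.
\end{proof}

\begin{remark}
Mooney's theorem \cite{MOONEY} and Theorem \ref{TH-CAF} give $\HH^{d-1}(D)=0$ for every $X$ in our setting, so the example cannot be improved to positive $\HH^{d-1}$-measure. The density $\beta$ in Theorem \ref{TH-NONCONVEX} is produced by the construction. We do not know whether interior discontinuities can occur when $\beta$ is smooth and positive.
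\end{remark}

\section{Applications}\label{SEC-APP}
We first record the everywhere version of \cite[Theorem 6.1]{AM}. By Theorem \ref{TH-BALL}, it fails if $d/2$ is replaced by any exponent in $[1,d/2)$.

\begin{corollary}
Let $X$ and $Y$ be uniformly convex, assume \eqref{FM} and \eqref{DENS}, and let $\beta\in L^{d/2}(\partial X)$. Then $\lambda$ is induced by a continuous map from $Y$ onto $X$, whose fibres are the sets $F(x)$. For every $x\in\Int X$ the fibre is one point, which depends on $x$ in a locally H\"older continuous way. For every $x\in\partial X$ it is a segment parallel to $\n(x)$, possibly reduced to a point, whose outer endpoint lies on $\partial Y$.
\end{corollary}

\begin{proof}
If $G(y)$ had two points, their midpoint would belong to $\Sigma$, which is empty by Theorem \ref{TH-UPPER}. So $G$ is single-valued. It has a compact graph and is therefore continuous. The interior statement follows from Theorem \ref{TH-CAF}(2). The boundary statement follows from $\Gamma=\emptyset$ and \eqref{TILT}.
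\end{proof}

The second application does not mention transport. It bounds the singular set of a solution of the Monge-Amp\`ere equation in terms of its boundary values.

\begin{corollary}
Let $X$ be uniformly convex, and let $U$ be convex and Lipschitz on $X$, with $MU$ between two positive multiples of $\LL^d$ in $\Int X$. Suppose that $\varphi=U|_{\partial X}$ belongs to $W^{2,q}(\partial X)$, where $d-1\leq q\leq d(d-1)/2$. Then the union of the non-degenerate segments in $\Int X$ on which $U$ is affine has zero Hausdorff measure in dimension
\[
d+1-\frac{2q}{d-1}.
\]
In particular, $U$ is strictly convex if $q=d(d-1)/2$.
\end{corollary}

\begin{proof}
Let $Y,\nu,v,\mu$ be given by Lemma \ref{LEM-FILL}(1). Choose smooth $\varphi_j\to\varphi$ in $W^{2,q}(\partial X)$, and hence uniformly. Put
\[
v_j(y)=\max_{x\in\partial X}\{\ip{x}{y}-\varphi_j(x)\},
\]
and define $v_\infty$ in the same way from $\varphi$. The area formula for $(x,\tau)\mapsto\nabla_{\partial X}\varphi_j(x)+\tau\n(x)$ gives
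\[
(\nabla v_j)\#\nu\leq C(1+|\nabla^2_{\partial X}\varphi_j|)^{d-1}dS .
\]
Since $\nabla v_j\to\nabla v_\infty$ almost everywhere, the same bound holds for $v_\infty$ and $\varphi$.

We have $v_\infty\leq v$, with equality at every $y$ for which $\nabla v(y)\in\partial X$. At such a point $\nabla v_\infty(y)=\nabla v(y)$. Thus $\mu|_{\partial X}\leq(\nabla v_\infty)\#\nu$, and $\mu$ has the form \eqref{FM} with $\beta\in L^{q/(d-1)}(\partial X)$. Now apply Theorem \ref{TH-UPPER}.
\end{proof}

For $q>d(d-1)/2$, strict convexity already follows from Morrey's embedding and the known criterion of $C^{1,a}$ boundary data with $a>1-2/d$; see \cite{URBAS,CAF90}. Collins and Mooney \cite{CM} proved strict convexity at the exponent $d(d-1)/2$ when the Sobolev assumption is made on the solution inside the domain.

\section{Appendix}\label{SEC-APPENDIX}
This section contains the auxiliary results used above. None of them depends on the theorems of Sections \ref{SEC-CONVEX}--\ref{SEC-APP}.

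\subsection{Sections and their polar bodies}
Here $X$ is convex, and $t$ is small in terms of the data. The first bound below is the volume estimate of \cite[Lemma 2.2]{MOONEY}.

\begin{lemma}\label{LEM-SEC}
Let $y,y'\in Y$.
\begin{enumerate}
\item We have $|S_t(y)|\leq Ct^{d/2}$ and $ct^d\leq|S_t(y)||K_t(y)|\leq Ct^d$. The section contains a ball of radius $ct$, and $K_t(y)\subseteq B_C(0)$.
\item If $y'\in y+\frac12K_t(y)$, then
\[
G(y')\subseteq S_t(y)\subseteq S_{3t/2}(y'),\qquad\tfrac12K_t(y)\subseteq K_t(y')\subseteq2K_t(y).
\]
\item If $y+\frac12K_t(y)$ and $y'+\frac12K_t(y')$ share a point of $Y$, then $S_t(y)\cap S_t(y')\neq\emptyset$. Moreover, for every $x\in S_t(y)$,
\[
K_t(y')\subseteq4K_t(y),\qquad y'\in y+3K_t(y),\qquad S_t(y')\subseteq x+5(S_t(y)-S_t(y)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $x_*+E\subseteq S_t(y)\subseteq x_*+dE$, and let $E^\circ$ be the polar ellipsoid. Since $0\leq\delta_y\leq t$ on $x_*+E$, we have $\partial u(x_*+\frac12E)\subseteq y+2tE^\circ$. The lower bound on $Mu$ gives $c|E|\leq Ct^d/|E|$, which is the first estimate. The second follows from $\frac t{2d}E^\circ\subseteq K_t(y)\subseteq\frac t2E^\circ$.

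The function $\delta_y$ is Lipschitz with constant $\operatorname{diam}Y$. So $S_t(y)$ contains the image of $X$ under a homothety of ratio $ct$ centred at a point of $G(y)$. This gives the last two assertions.

(2) Put $\eta=y'-y$ and take $x_0\in G(y)$. If $x\in X$ and $\delta_y(x)>t$, then $x_0+t(x-x_0)/\delta_y(x)\in S_t(y)$ by convexity. Hence $\ip{\eta}{x-x_0}\leq\delta_y(x)/2$, and
\[
\delta_{y'}(x)\geq\delta_{y'}(x)-\delta_{y'}(x_0)=\delta_y(x)-\ip{\eta}{x-x_0}>t/2.
\]
Thus $G(y')\subseteq S_{t/2}(y')\subseteq S_t(y)$. For $x'\in G(y')$ and $x\in S_t(y)$, it follows that
\[
\delta_{y'}(x)=\delta_y(x)-\delta_y(x')-\ip{\eta}{x-x'}\leq3t/2.
\]
By convexity, multiplying the height of a section by $k\geq1$ multiplies each of its widths by at most $k$. The inclusions $S_{t/2}(y')\subseteq S_t(y)\subseteq S_{3t/2}(y')$ therefore show that the widths of $S_t(y)$ and $S_t(y')$ agree within a factor of two in every direction. This is the assertion about the polar bodies.

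(3) Apply (2) to each of $y,y'$ and the common point $y''$. Both sections contain $G(y'')$, and their widths agree within a factor of four. Thus
\[
K_t(y')\subseteq4K_t(y),\qquad S_t(y')-S_t(y')\subseteq4(S_t(y)-S_t(y)).
\]
The remaining inclusions follow by passing through $y''$ and through a point of $G(y'')$, respectively.
\end{proof}

\begin{lemma}\label{LEM-MASS}
Fix $p\geq1$, $\varepsilon\in(0,\frac12]$ and $C_1>0$, and let $t$ be sufficiently small. Suppose that $T=y+\varepsilon K_t(y)\subseteq Y$ and that, for some $A\leq C_1t^{d/2}$,
\[
\HH^{d-1}(S_t(y)\cap\partial X)\leq A,\qquad|S_t(y)|\leq tA.
\]
Then, with $m_t$ as in \eqref{MT} and $c$ independent of $y$, $t$ and $A$,
\[
|K_t(y)|\geq\frac{ct^{d-1}}{A},\qquad m_t(T)\geq c\,|K_t(y)|\left(\frac{t^{d-1}}{A^2}\right)^{p-1}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{LEM-SEC}(1). Put $\theta=t^{d-1}/A^2\geq C_1^{-2}t^{-1}$. Then $\nu(T)\geq c_1\theta A$ for some $c_1>0$. Let $T'$ be the set of $y'\in T$ with $\nabla v(y')\in\partial X$ and $\beta(\nabla v(y'))\geq c_1\theta/4$. By Lemma \ref{LEM-SEC}(2), $\nabla v$ maps $T$ into $S_t(y)$. Since $(\nabla v)\#\nu=\mu$, for small $t$ we get
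\[
\nu(T\setminus T')\leq\Lambda tA+\tfrac14c_1\theta A\leq\tfrac12\nu(T).
\]
Also $c_1\theta/4\geq t^{-1/2}$ for small $t$. Therefore $m_t(T)\geq\frac12\nu(T)(c_1\theta/4)^{p-1}$.
\end{proof}

\subsection{The Cantor set and the barrier}
We use the notation of Section \ref{SUB-OPT}.

\begin{lemma}\label{LEM-CANTOR}
For each $\sigma\in(0,1]$ there is a compact null set $\CC\subseteq(0,\frac1{8d})$ of dimension $\sigma$ that satisfies \eqref{CANTOR}.
\end{lemma}

\begin{proof}
Start from a closed interval of length $\ell_0$ in $(0,\frac1{8d})$, and put $\ell_j=\ell_02^{-j/\sigma-\sqrt j}$. Then $c\,\ell_j\leq\ell_{j+1}<\ell_j/2$. At stage $j+1$, keep the two end intervals of length $\ell_{j+1}$ in each of the $2^j$ intervals of stage $j$. Let $\CC$ be the limit set. Since $2^j\ell_j^\sigma\to0$, it is null and has dimension at most $\sigma$.

Consider the measure that gives mass $2^{-j}$ to each interval of stage $j$. It gives mass at most $3\cdot2^{-j}$ to any interval with length in $(\ell_{j+1},\ell_j]$. For each $\sigma'<\sigma$ this is at most a constant times the length to the power $\sigma'$. The mass distribution principle gives $\dim\CC=\sigma$.

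Finally, $|\{\varrho\leq\ell_j\}|\leq3\cdot2^j\ell_j$. So the set $\{\ell_{j+1}<\varrho\leq\ell_j\}$ contributes at most $C(1+j)^N2^{-\sigma\sqrt j}$ to \eqref{CANTOR}, and these terms are summable.
\end{proof}

\begin{lemma}\label{LEM-BARRIER}
The function $h$ is $C^{1,1}$, with $\varrho^2/4\leq h\leq\varrho^2$, $(h')^2\leq4h$ and $|h''|\leq2$. The function $w-|x_1|$ is convex and $C^1$ on $\{|x_1|,|x_d|\leq1\}$. There is $\kappa>0$ such that, wherever $x_1\neq0$ and $z_1,\dots,z_k\notin\CC$,
\[
\det D^2w\geq\kappa,\qquad0\leq D^2w\leq C\diag(1/s,\ f''(z_1),\ 1,\dots,1,\ s+H).
\]
In particular, $Mw\geq\kappa\LL^d$.
\end{lemma}

\begin{proof}
On each component of $\R\setminus\CC$, the function $\sqrt h$ is $1$-Lipschitz and lies between $\varrho/2$ and $\varrho$, and $-1\leq h''\leq2$. Also $h=h'=0$ on $\CC$. The assertions about $h$ follow.

Put $\phi_1=s/L$ and $\phi_2=s/L^2$ for $0<s\leq1$, where $L=L(s)\geq2$. Then
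\[
\phi_1''=\frac1s\left(\frac1{L^2}+\frac2{L^3}\right),\qquad\phi_2''=\frac1s\left(\frac2{L^3}+\frac6{L^4}\right),\qquad\frac{(\phi_2')^2}{\phi_2}\leq\frac4{sL^2}.
\]
Both functions and their first derivatives tend to zero with $s$. So $w-|x_1|$ belongs to $C^1\cap W^{2,1}_{\rm loc}$.

Evaluate the Hessian of $(\phi_2+H)x_d^2$ at $\eta=(\eta_1,\eta_z,\eta_d)$. Its pure $x_d$ term is $2(\phi_2+H)\eta_d^2$. Its mixed terms are bounded in absolute value by
\[
4|\phi_2'\eta_1\eta_d|+4|\ip{\nabla H}{\eta_z}\eta_d|\leq(\phi_2+H)\eta_d^2+\frac{16\eta_1^2}{sL^2}+16|\eta_z|^2.
\]
Its remaining terms lie between $-2|\eta_z|^2$ and $C\eta_1^2/s+2|\eta_z|^2$. Adding the other terms of \eqref{BARRIER} gives the stated upper bound, together with
\[
D^2w\geq\diag\left(\frac1{sL^2},\ f''(z_1),\ 1,\dots,1,\ \frac s{L^2}+H\right).
\]
This holds almost everywhere, so $w-|x_1|$ is convex. Moreover,
\[
\det D^2w\geq L(\varrho(z_1))^4\left(\frac1{L(s)^4}+\frac{\varrho(z_1)^2}{4sL(s)^2}\right).
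\]
If $\varrho(z_1)\leq s^{1/4}$, then $L(\varrho(z_1))\geq L(s)/4$, and the right side is at least $4^{-4}$. Otherwise it is at least $4s^{-1/2}L(s)^{-2}$, which has a positive infimum on $(0,1]$. As $w$ is $C^2$ on an open set of full measure, $Mw\geq\kappa\LL^d$.
\end{proof}

\subsection{From convex functions to stratified marginals}
The first lemma is Poincar\'e's sweeping method, applied to the Monge-Amp\`ere equation.

\begin{lemma}\label{LEM-SWEEP}
Let $X\subseteq B_{3/4}(0)$, and let $\Phi$ be convex and Lipschitz on $B_1(0)$ with $M\Phi\geq\kappa\LL^d$. Then there is a convex Lipschitz function $U\geq\Phi$ on $B_1(0)$ with $U=\Phi$ outside $\Int X$ and $MU=\kappa\LL^d$ in $\Int X$.
\end{lemma}

\begin{proof}
Cover $\Int X$ by a sequence of open balls $O_j$ with closures in $\Int X$, each ball occurring infinitely often. Put $U_0=\Phi$. Obtain $U_j$ by replacing $U_{j-1}$ in $O_j$ with the solution of $MU_j=\kappa\LL^d$ that has the same boundary values.

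Suppose that $U_{j-1}$ is convex and $MU_{j-1}\geq\kappa\LL^d$. Then $U_j\geq U_{j-1}$ by comparison. The function $U_j$ is continuous and has a local supporting affine function at every interior point of $B_1(0)$; on $\partial O_j$ we can use one of $U_{j-1}$. Hence $U_j$ is convex. Since $|\partial O_j|=0$, it satisfies $MU_j\geq\kappa\LL^d$, and the induction continues.

By convexity, $U_j\leq\max_{\partial B_1(0)}\Phi$. So the sequence increases, locally uniformly, to a convex function $U$. It equals $\Phi$ outside $\Int X$, and in particular near $\partial B_1(0)$, so it is Lipschitz. Passing to the limit along the indices at which a given ball occurs gives $MU=\kappa\LL^d$ in that ball.
\end{proof}

\begin{lemma}\label{LEM-FILL}
Let $U$ be convex and Lipschitz on a convex body containing $X$. Let $Y=B_R(0)$ with $R\geq\operatorname{Lip}(U)+1$, let $\nu$ be uniform on $Y$, and put
\[
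v(y)=\max_{x\in X}\{\ip{x}{y}-U(x)\},\qquad\mu=(\nabla v)\#\nu.
\]
\begin{enumerate}
\item The measure $\mu$ is a probability measure on $X$, and the potential $u$ for $(\mu,\nu)$ equals $U$ on $X$. In $\Int X$ we have $F=\partial U$ and $\mu=MU/|Y|$.
\item Suppose that $U=\Phi$ on $\partial X$, where $\Phi$ is Lipschitz near $\partial X$ and is $C^2$ near each point of $\partial X\setminus N$, for a closed set $N\subseteq\partial X$ with $|F(N)|=0$. Then $\mu|_{\partial X}=\beta\,dS$, where $\beta=0$ on $N$ and
\begin{equation}\label{BETA}
\beta(x)=\frac1{|Y|}\int_{I(x)}\left|\det\left((D^2\Phi(x)+\tau\II(x))|_{T_x\partial X}\right)\right|d\tau,\qquad x\in\partial X\setminus N.
\end{equation}
Here $I(x)=\{\tau:\nabla\Phi(x)+\tau\n(x)\in F(x)\}$, and these sets are uniformly bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Wherever $\nabla v(y)$ exists, it is the unique maximizer in the definition of $v(y)$. So $\mu$ is carried by $X$, and $(\nabla v\times\mathrm{id})\#\nu$ is optimal by Brenier's theorem. At each $x\in X$, the function $U$ has a subgradient $y$ with $|y|\leq\operatorname{Lip}(U)$, and then $U(x)+v(y)=\ip{x}{y}$. Hence
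\[
U(x)=\max_{y\in Y}\{\ip{x}{y}-v(y)\}=u(x)\quad\text{on }X.
\]
Subdifferentials of convex functions are determined locally, so $F=\partial U$ in $\Int X$. The formula for $\mu$ follows from \eqref{BALANCE}, whose proof uses only the absolute continuity of $\nu$.

(2) By \eqref{BALANCE}, $\mu(N)=0$. If $x\in\partial X\setminus N$ and $y\in F(x)$, then $x$ maximizes $\ip{\cdot}{y}-\Phi$ on $\partial X$. Hence $y=\Psi(x,\tau):=\nabla\Phi(x)+\tau\n(x)$ for some $|\tau|\leq R+\operatorname{Lip}(\Phi)$. The map $\Psi$ is $C^1$, and its Jacobian is the integrand in \eqref{BETA}. Almost every $y\in Y$ belongs to only one set $F(x)$. So for Borel $W\subseteq\partial X\setminus N$, the area formula gives $|F(W)|=|Y|\int_W\beta\,dS$. Together with \eqref{BALANCE}, this proves the claim.
\end{proof}

\end{document}
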